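# A Direct Proof of the Complexity of Verifying Loop-Free Programs as Differentially Private

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Gaboardi, Nissim and Purser that deciding whether a loop-free probabilistic program is $\varepsilon$-differentially private is $\mathsf{coNP}^{\#\mathsf P}$-complete. The known proof depends on the completeness of E-Maj-Sat, and through it on Torán's characterization of $\mathsf{NP}^{\mathsf{PP}}$. We prove the theorem from the definitions, using one identity and randomized response. The same construction gives hardness for every fixed rational $e^\varepsilon>1$, with either one input bit or one output bit. Using the identity twice shows that deciding $(\varepsilon,\delta)$-differential privacy is $\mathsf{coNP}^{\#\mathsf P^{\#\mathsf P}}$-complete, which closes a gap left by those authors.

**Keywords:** differential privacy, program verification, counting complexity

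## 1 Introduction

Differential privacy [5] limits what the output of a computation can reveal about any one person's data. Privacy proofs written by hand are easy to get wrong [11], so one would like to check the guarantee mechanically from the code. Gaboardi, Nissim and Purser [8] determined the cost of doing so for loop-free Boolean programs, or equivalently for randomized circuits. Their main theorem is that deciding $\varepsilon$-differential privacy is $\mathsf{coNP}^{\#\mathsf P}$-complete.

The upper bound is immediate. The lower bound in [8] is a short reduction from the complement of E-Maj-Sat. That problem asks whether, for some $x$, a formula $\phi(x,y)$ holds for a majority of the $y$. The real difficulty is that a $\mathsf{coNP}^{\#\mathsf P}$ machine asks many adaptive counting queries, while a privacy violation is a single inequality. This difficulty is contained in the cited completeness of E-Maj-Sat. Written out, the argument has the following steps.

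1. Prove $\mathsf{NP}^{\#\mathsf P}=\exists\cdot\mathsf{PP}$ (Torán [14]; Monniaux [12] gives a short account). The usual proof guesses the oracle answers, packs their verification into one exact count, and converts the exact test into a threshold test.
2. Encode the threshold test as a majority question about a formula [10].
3. Turn the formula into an instance of randomized response [8].

Circuits with one output bit then require a second gadget, with its own case analysis. Fixed $\delta>0$ requires a third gadget and a version of E-Maj-Sat with other thresholds [8, Appendices B and C].

### 1.1 Contributions

We replace this chain by a single reduction that starts from the oracle machine.

- **Pure differential privacy.** Given guessed oracle answers, two random witnesses yield an unbiased estimate of the total squared error of the guess. We add this estimate, suitably scaled, to the flipping probability of randomized response. Privacy then fails exactly at a correctly guessed rejecting run. The proof uses no intermediate complete problem, no packing of queries and no property of $\mathsf{PP}$. Its only outside ingredient is the simulation of polynomial-time algorithms by circuits.

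- **All parameters and both circuit shapes.** The construction works for every fixed rational $e^\varepsilon>1$, with one input bit or with one output bit. Changing one constant gives hardness for fixed $\delta>0$.

- **Approximate differential privacy.** In [8] the general $(\varepsilon,\delta)$ problem is placed between $\mathsf{coNP}^{\#\mathsf P}$ and $\mathsf{coNP}^{\#\mathsf P^{\#\mathsf P}}$. Our reduction preserves the number of rejecting runs, and we deduce that the problem is complete for the larger class.

The proof of the main theorem is in Section 3 and does not depend on Section 4.

**The relation to earlier techniques.** Guessing oracle answers and checking them afterwards is Torán's method [14]. Expressing several equalities of counts by a sum of squares is a standard use of the gap functions of Fenner, Fortnow and Kurtz [7]. Using randomized response [15] for hardness, with the universally quantified string placed in the output or the input, is the idea of [8]. Our contribution is to carry out all three in one sampling step, so that the intermediate reductions are no longer needed.

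## 2 Preliminaries

**Numbers.** We write $[N]=\{0,\dots,N-1\}$. When $N$ is a power of two, we identify $[N]$ with the strings of $\log_2N$ bits. Rationals are given as pairs of binary integers. Reductions are polynomial-time many-one reductions.

### 2.1 Probabilistic circuits

A *probabilistic circuit* $\psi$ is a Boolean circuit with ordinary input bits and $m$ further bits that are independent and uniform. We write $\psi(x)$ for its random output on input $x$.

For a given input length, a polynomial-time algorithm with fair coins can be unrolled in polynomial time into such a circuit, so we describe circuits by algorithms. Our results apply equally to loop-free Boolean programs: a circuit is a program with one assignment per gate, and a program can be evaluated in polynomial time once its coins are fixed.

### 2.2 Deciding differential privacy

An input is an array of records, and two inputs are *neighboring* if they differ in at most one record. The lower bounds use one-bit records. The upper bounds allow records of any length.

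**Definition 1** ([5, 4]). A circuit $\psi$ is *$(\varepsilon,\delta)$-differentially private* if
$$\Pr[\psi(x)\in E]\le e^\varepsilon\Pr[\psi(x')\in E]+\delta$$
for all neighboring $x,x'$ and all sets $E$ of outputs. When $\delta=0$ it is called *$\varepsilon$-differentially private*.

**Definition 2.** An instance of Decide-$\varepsilon,\delta$-DP consists of a circuit $\psi$ and rationals $e^\varepsilon\ge1$ and $\delta\in[0,1]$. The question is whether $\psi$ is $(\varepsilon,\delta)$-differentially private. Decide-$\varepsilon$-DP is the case $\delta=0$.

### 2.3 The class $\mathsf{coNP}^{\#\mathsf P}$

A function $f$ is in $\#\mathsf P$ if $f(q)$ counts the natural numbers $r$ with $R(q,r)=1$. Here $R$ is a polynomial-time $0/1$ predicate that vanishes unless $r$ has at most $\mathrm{poly}(|q|)$ bits.

A *verifier* is a deterministic polynomial-time machine $V$ with an oracle $f\in\#\mathsf P$. A language $L$ is in $\mathsf{coNP}^{\#\mathsf P}$ if it has a verifier such that
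$$s\in L\iff V\text{ accepts }(s,y)\text{ for every }y\in\{0,1\}^{\mathrm{poly}(|s|)}.$$
The string $y$ lists the non-deterministic choices.

We give $V$ a clock and dummy queries. Then, whatever answers it receives, it halts in polynomial time after exactly $k$ queries, where $k$ depends only on the input length. The queries have polynomial length. So from the input length we can compute a power of two $N$, with polynomially many bits, such that every possible query $q$ satisfies
$$f(q)=\sum_{r\in[N]}R(q,r)<N .$$

## 3 The complexity of deciding pure differential privacy

This section proves the main theorem of [8] in the following form.

**Theorem 3.** *Decide-$\varepsilon$-DP is $\mathsf{coNP}^{\#\mathsf P}$-complete. It is hard for every fixed rational $e^\varepsilon>1$, both for circuits with one input bit and for circuits with one output bit.*

When $\delta=0$, the inequality for an event is the sum of the inequalities for its elements. It therefore suffices to check single outputs.

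### 3.1 Membership in $\mathsf{coNP}^{\#\mathsf P}$

Choose neighboring $x,x'$ and an output $o$ universally. Ask the oracle how many random strings lead to $o$ from $x$, and how many from $x'$. Accept if and only if the first number is at most $e^\varepsilon$ times the second.

### 3.2 Hardness for $\mathsf{coNP}^{\#\mathsf P}$

Let $V$ be a verifier, $\sigma$ an input, and $a=(a_1,\dots,a_k)\in[N]^k$ a list of guessed answers. Run $V$ on $\sigma$, replying $a_i$ to its $i$-th query. Let $q_1,\dots,q_k$ be the queries asked, and let $b$ be $1$ if this run accepts and $0$ if it rejects. For $r,r'\in[N]$ define
$$Z=b+\sum_{i=1}^k\bigl(N\cdot R(q_i,r)-a_i\bigr)\bigl(N\cdot R(q_i,r')-a_i\bigr).$$
This integer is computable from $\sigma,a,r,r'$ in polynomial time without the oracle, and $|Z|\le B:=kN^2+1$. The *score* $S$ of $(\sigma,a)$ is the mean of $Z$ over independent uniform $r,r'$.

**Lemma 4.** *The score is a non-negative integer. If $V$ accepts $\sigma$, then no $a$ has score $0$. If $V$ rejects $\sigma$, then exactly one $a$ has score $0$.*

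*Proof.* The two factors in the $i$-th term are independent, and each has mean $f(q_i)-a_i$. Hence
$$S=b+\sum_{i=1}^k\bigl(f(q_i)-a_i\bigr)^2 .$$
So $S=0$ exactly when $b=0$ and $a_i=f(q_i)$ for all $i$. Since $q_i$ is determined by $\sigma,a_1,\dots,a_{i-1}$, the equations $a_i=f(q_i)$ have exactly one solution, namely the answers in the true run. For that solution, $b$ is the true verdict. ∎

Now let $L\in\mathsf{coNP}^{\#\mathsf P}$ have verifier $V$, and fix an instance $s$. Call $w=(y,a)$ a *transcript*, and write $S(w)$ for the score of $((s,y),a)$. Transcripts are the bit strings of one fixed polynomial length. Let $W$ be their number. By Lemma 4, $s\in L$ if and only if $S(w)\ge1$ for every $w$.

We turn the score into the bias of a coin. Fix a rational $t\in(0,\frac12)$. Take a power of two $K=O(B)$ with $(B+1)/K\le\min(t,\frac12-t)$, and let $c$ be the integer with $c<tK\le c+1$.

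> $\mathrm{Flip}(w)$: sample $r,r'\in[N]$ and $j\in[K]$ uniformly and independently. Return $1$ if $j<c+Z$, and $0$ otherwise.

Since $|c+Z-tK|\le B+1$, we always have $0\le c+Z\le K/2$. Thus $\mathrm{Flip}(w)$ returns $1$ with probability
$$p(w)=\frac{c+S(w)}{K}\le\frac12 .\tag{1}$$
By the choice of $c$,
$$s\in L\iff p(w)\ge t\ \text{ for every }w.\tag{2}$$

**Lemma 5.** *For every fixed rational $e^\varepsilon>1$, Decide-$\varepsilon$-DP is $\mathsf{coNP}^{\#\mathsf P}$-hard for circuits with one input bit.*

*Proof.* Take $t=1/(1+e^\varepsilon)$. On input $z\in\{0,1\}$, the circuit samples a uniform transcript $w$ and outputs
$$\psi(z)=\bigl(w,\ z\oplus\mathrm{Flip}(w)\bigr).$$
It can be built from $s$ in polynomial time.

An output with first component $w$ has probability $(1-p(w))/W$ under one input and $p(w)/W$ under the other. As $p(w)\le\frac12$, the circuit is $\varepsilon$-differentially private if and only if $1-p(w)\le e^\varepsilon p(w)$ for every $w$. This inequality says $p(w)\ge t$. By (2), it holds for every $w$ if and only if $s\in L$. ∎

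Together with Section 3.1, this proves completeness.

#### 3.2.1 Hardness with one output bit

For the other circuit shape we move $w$ from the output to the input. The argument allows $\delta>0$ at no extra cost.

**Lemma 6.** *Fix rationals $e^\varepsilon\ge1$ and $0\le\delta<1$ with $(\varepsilon,\delta)\ne(0,0)$. Deciding $(\varepsilon,\delta)$-differential privacy is $\mathsf{coNP}^{\#\mathsf P}$-hard for circuits with one output bit.*

*Proof.* Take $t=(1-\delta)/(1+e^\varepsilon)\in(0,\frac12)$, so that $1-t=e^\varepsilon t+\delta$. Let $\psi(z,w)=z\oplus\mathrm{Flip}(w)$. Only the events $\{0\}$ and $\{1\}$ can violate privacy.

If $s\in L$, then by (1) and (2) both events have probability in $[t,1-t]$ on every input, so $\psi$ is private.

If $s\notin L$, then some $w$ has $p(w)<t$, and hence $1-p(w)>e^\varepsilon p(w)+\delta$. The event $\{0\}$ violates privacy for the neighbors $(0,w)$ and $(1,w)$. ∎

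The case $\delta=0$ completes the proof of Theorem 3.

## 4 The complexity of deciding approximate differential privacy

Pure privacy depends on whether some transcript has score $0$. With a long output, the optimal $\delta$ measures how many transcripts do. This raises the complexity by one level of counting.

The classes $\#\mathsf P^{\#\mathsf P}$ and $\mathsf{coNP}^{\#\mathsf P^{\#\mathsf P}}$ are defined as in Section 2.3, except that the predicate $R$ may itself use a $\#\mathsf P$ oracle.

**Theorem 7.** *Decide-$\varepsilon,\delta$-DP is $\mathsf{coNP}^{\#\mathsf P^{\#\mathsf P}}$-complete. It is hard already for $\varepsilon=\ln3$, with $\delta$ part of the input.*

We use the standard pointwise form of Definition 1. Put
$$\Delta(x,x')=\sum_o\max\bigl(\Pr[\psi(x)=o]-e^\varepsilon\Pr[\psi(x')=o],\ 0\bigr).$$
The worst event consists of the outputs whose term is positive. So $\psi$ is $(\varepsilon,\delta)$-differentially private if and only if $\Delta(x,x')\le\delta$ for all neighboring $x,x'$.

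### 4.1 Membership in $\mathsf{coNP}^{\#\mathsf P^{\#\mathsf P}}$

We recall the argument of [8]. Write $e^\varepsilon=u/v$. Multiplying the term for $o$ by $v2^m$ gives a non-negative integer $h(o)$ that is computable with two $\#\mathsf P$ queries. Thus $v2^m\Delta(x,x')$ counts the pairs $(o,j)$ with $0\le j<h(o)$, and is a $\#\mathsf P^{\#\mathsf P}$ function. Choose neighboring $x,x'$ universally, and accept if and only if this count is at most $v2^m\delta$.

### 4.2 Hardness

Let $L\in\mathsf{coNP}^{\#\mathsf P^{\#\mathsf P}}$ and fix an instance $s$. We apply Lemma 4 once for each oracle.

**The outer oracle.** Define $Z$, $S$, $N$ and $B$ for the machine for $L$ as in Section 3.2, and denote its transcripts by $x$. Computing $Z$ now needs a $\#\mathsf P$ oracle, but the proof of Lemma 4 is unchanged. So $s\in L$ if and only if $S(x)\ge1$ for every $x$.

Let $J$ be the least power of two with $J\ge2B$, and let $y'=(r,r',j)$ range over $[N]^2\times[J]$. Let $V'$ be the verifier, with a $\#\mathsf P$ oracle, that rejects $(s,x,y')$ exactly when $j<B-Z$. Since $0\le B-Z\le J$, the number of rejected $y'$ is
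$$G(x)=N^2\bigl(B-S(x)\bigr).$$
With $T=N^2(B-1)$, this gives
$$s\in L\iff G(x)\le T\ \text{ for every }x.\tag{3}$$

**The inner oracle.** Apply Section 3.2 to $V'$, marking its parameters with primes. We encode all the triples $(s,x,y')$ with the same length, so these parameters depend only on $s$. Let $w=(y',a')$, where $a'$ is a list of guessed answers for $V'$, and let $W'$ be the number of such $w$. Write $S'(x,w)$ for the score of $((s,x,y'),a')$. By Lemma 4, for each $x$ exactly $G(x)$ values of $w$ have $S'(x,w)=0$.

Build the coin $\mathrm{Flip}(x,w)$ with $t=\frac14$ and with $K'$ the least power of two satisfying $K'\ge8(B'+1)$. By (1), its bias is
$$p(x,w)=\frac14+\frac{S'(x,w)-1}{K'}\in\Bigl[\frac18,\frac38\Bigr].$$
On input $(z,x)$, our circuit samples $w$ uniformly and outputs
$$\psi(z,x)=\bigl(w,\ z\oplus\mathrm{Flip}(x,w)\bigr).$$
It uses no oracle and can be built in polynomial time. Set $e^\varepsilon=3$ and $\delta=4T/(K'W')$. We have $\delta<1$, because $T\le W'$ and $K'\ge8$.

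**Neighbors with the same $z$.** The two probabilities of any output, multiplied by $W'$, both lie in $[\frac18,\frac38]$ or both lie in $[\frac58,\frac78]$. Their ratio is at most $3$, so $\Delta=0$.

**Neighbors $(z,x)$ and $(\neg z,x)$.** Write $p=p(x,w)$. The output $(w,\neg z)$ contributes nothing to $\Delta$, since $p<3(1-p)$. The output $(w,z)$ contributes
$$\frac{\max(1-p-3p,\ 0)}{W'}=\frac{4\max\bigl(1-S'(x,w),\ 0\bigr)}{K'W'} .$$
This is $4/(K'W')$ when $S'(x,w)=0$, and zero otherwise. Summing over $w$ gives $\Delta=4G(x)/(K'W')$.

Hence $\psi$ is $(\ln3,\delta)$-differentially private if and only if $G(x)\le T$ for every $x$. By (3), this holds if and only if $s\in L$, which proves Theorem 7. ∎

## 5 Related work

The closest work is [8], which established completeness for pure privacy, hardness for both circuit shapes and for fixed positive $\delta$, and the upper bound in Theorem 7. Both of our membership arguments are theirs. That paper also treats circuits with short input and short output, and the approximation of the privacy parameters. We do not revisit those results.

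Statement (2) amounts to a circuit form of Torán's inclusion $\mathsf{NP}^{\#\mathsf P}\subseteq\exists\cdot\mathsf{PP}$ [14, 12], which Section 3.2 therefore proves along the way. It is also known that guessing oracle answers can preserve the number of accepting paths. Ivanashev [9, Proposition 6.3] uses this to reduce many $\#\mathsf P$ queries to one query, whose answer concatenates the individual counts.

Several neighboring problems have been classified. Murtagh and Vadhan [13] showed that optimal composition of privacy guarantees is $\#\mathsf P$-complete. Bun, Gaboardi and Glinskih [2] showed that verifying privacy becomes $\mathsf{PSPACE}$-complete when loops are allowed. Barthe, Jacomme and Kremer [1] obtained $\mathsf{coNP}^{\mathsf{PP}}$-completeness for a majority problem on programs over finite fields. Feng and Stiller [6] obtained it for certifying leakage probabilities, by reducing from E-Maj-Sat and then moving the threshold. On the practical side, Cheng, Lin and Jiang [3] encode privacy verification in stochastic satisfiability with signed weights. We know of no earlier proof of the lower bound in Theorem 7.

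## 6 Conclusions and future work

**Deciding differential privacy.** A circuit can estimate without bias the squared error of a list of guessed $\#\mathsf P$ answers. Together with randomized response, this suffices to prove that deciding pure privacy is $\mathsf{coNP}^{\#\mathsf P}$-complete and that deciding approximate privacy is $\mathsf{coNP}^{\#\mathsf P^{\#\mathsf P}}$-complete.

**Approximating the parameters.** In our reductions, a non-private circuit misses its target by an exponentially small amount. The method therefore says nothing about approximating $\varepsilon$ or $\delta$ within a constant, which [8] shows to be both $\mathsf{NP}$-hard and $\mathsf{coNP}$-hard.
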